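# MAJIC: Exact Minimax Risk for Identifying Two Communities from Wide Bipartite Networks with Arbitrary Within-node Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary bipartite networks are used to assist community detection in a weak primary network, but they describe the same individuals and cannot be assumed independent. We determine their value when the $n$ nodes are sampled independently and the rows of one node in different networks are coupled in an arbitrary, unknown way. We study degree-corrected block models with two balanced communities, known degree parameters and signal strengths, vanishing densities and contrasts, and diverging degrees. There is a fixed number of bipartite networks, and each is wide: it has many more than $n\log^4 n$ auxiliary nodes.

Plot the strength of each bipartite network against its size, and let $f$ be the least nondecreasing concave majorant of these points. We prove that the minimax misclustering rate converges to an explicit function of $\Lambda=\lambda_0+n\int (f')^2$, where $\lambda_0$ is the signal-to-noise ratio of the primary network. Beating random guessing is possible exactly when $\Lambda>1$. A polynomial-time method, Majorant Aggregation for Jointly Identifying Communities (MAJIC), comes within any fixed tolerance of the minimax risk. When the sizes have different orders, the signal-to-noise ratios add in full, and arbitrary dependence gives the same minimax risk as independence.

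## 1. Introduction

A bibliographic database yields several networks on one set of researchers. Besides coauthorship, it records which papers they wrote, which works they cite and which terms they use. Each network may be too weak to reveal the research communities, so it is natural to combine them. However, all of them come from the same activity of the same people, and one may simply repeat the noise of another.

Gao, Liu, Pan and Sun (2025) formalized this setting with a degree-corrected block model (DCBM; Karrer and Newman, 2011) for the primary network and a bipartite version (BiDCBM) for the auxiliary networks. Their method BASIC sums the Gram matrices of the networks and applies SCORE (Jin, 2015). They stress that their error bound needs no independence between the primary and bipartite networks, and they treat the unequal dimensions of the networks as an obstacle to aggregation. An upper bound leaves the main question open: without independence, can networks that are individually undetectable be combined into a detectable one, and what is the best possible error?

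Sharp answers are known when the sources are conditionally independent. Deshpande, Abbe and Montanari (2017) found the limiting estimation error for one network. Deshpande et al. (2018), Lu and Sen (2023), Ma and Nandy (2023) and Gong, Huang and Li (2026) found thresholds for networks with covariates or several layers. Wide bipartite networks were studied by Florescu and Perkins (2016) and Ndaoud, Sigalla and Tsybakov (2022). Baharav et al. (2025) derived optimal weights for summing Gram matrices with independent noise.

Less is known under dependence. Gaudio, Rácz and Sridhar (2022) treat exact recovery for a specified correlation model, and Bhattacharyya and Chatterjee (2020) give consistency results for dependent layers. Decision theory suggests pessimism: with two states, two actions and unknown correlation, it is minimax to keep only the best source (de Oliveira, Ishii and Lin, 2021).

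In this paper we show that unequal dimensions make aggregation work without independence. If the nodes are sampled independently, the Gram noises of networks with $m_1\le m_2$ columns have correlation at most $\sqrt{m_1/m_2}$, however the rows are coupled. We turn this observation into an exact theory for two balanced communities and wide bipartite networks, in the weak-signal regime with known degree parameters and strengths (Section 3.2).

Our contributions are as follows.

* **The exact minimax risk.** Theorem 1 gives the limiting risk at every finite signal level, and hence the sharp detection threshold. The least favorable dependence is nesting of the smaller networks inside the larger ones.
* **Additivity without independence.** Theorem 2 shows that dependence costs nothing when the sizes have different orders.
* **An optimal method.** MAJIC runs cross-fitted message passing on a weighted version of the BASIC matrix. The entries of this matrix are dependent and their joint law is unknown, so we prove a new central limit theorem for the messages (Lemma 3).

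Section 2 explains the phenomenon. Section 3 gives the model and the method, Section 4 states the guarantees, and Section 5 concludes. All remaining proofs are in Appendices A and B.

## 2. A Motivating Calculation

Let $e^{(1)}\in\mathbb R^{m_1}$ and $e^{(2)}\in\mathbb R^{m_2}$, with $m_1\le m_2$, be the noise rows of one node. Suppose each is centered with identity covariance. For any coupling, $C=\mathbb E[e^{(1)}e^{(2)\top}]$ has operator norm at most one and rank at most $m_1$. For two independent nodes $i$ and $j$,
$$
\operatorname{Cov}\big(\langle e_i^{(1)},e_j^{(1)}\rangle,\langle e_i^{(2)},e_j^{(2)}\rangle\big)=\|C\|_F^2\le\min(m_1,m_2),
$$
while the two variances are $m_1$ and $m_2$.

Equality holds when the first network consists of columns of the second, as for author–paper networks over nested time windows. The kernel $\min(m,m')$ is the covariance of Brownian motion, which explains why an energy $\int(f')^2$ appears below.

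This calculation concerns one entry of the Gram matrices. The coupling could still create spurious eigenvectors or non-Gaussian messages, and most of our work goes into handling these possibilities.

## 3. Methodology of MAJIC

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max(x,0)$. The variable $Z$ is standard normal with distribution function $\Phi$. Constants $C$ may change from line to line. We abbreviate $S\cup\{k\}$ to $S\cup k$. The misclustering rate of $\hat z\in\{\pm1\}^n$ is
$$
\ell(\hat z,z)=\tfrac12\big(1-|\langle\hat z,z\rangle|/n\big).
$$

### 3.2. DCBM and BiDCBM with Dependent Rows

Each node $i\le n$ has a *record* $\xi_i$, and the records are i.i.d. A record contains:

* a uniform label $z_i\in\{\pm1\}$;
* a degree parameter $\theta_i$, independent of $z_i$, with a fixed law on a compact subset of $(0,\infty)$ and $\mathbb E\theta^2=1$;
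* the rows $B^{(q)}_i\in\{0,1\}^{m_q}$ of $Q$ bipartite networks;
* any other latent traits.

For each $q$ separately, the entries of $B_i^{(q)}$ are independent given $(z_i,\theta_i)$, with
$$
\mathbb P\big(B^{(q)}_{ia}=1\mid z_i,\theta_i\big)=\theta_i\delta^{(q)}_a\big(1+z_i\varepsilon^{(q)}_a\big).
$$
This is a BiDCBM with any number of auxiliary communities. **Nothing is assumed about the joint law of the rows across $q$.**

The primary network is $A_{ij}=\mathbb I\{U_{ij}\le p(\xi_i,\xi_j)\}$. Here the $U_{ij}=U_{ji}$ are independent uniform coins, and $p$ is a symmetric $[0,1]$-valued function of the full records. We require that $A$ be a DCBM: given all labels and degree parameters, its edges are independent with probabilities $\rho\theta_i\theta_j(1+\varepsilon_0z_iz_j)$.

**Proposition 1.** *If $n\ge4$, then $p(\xi_i,\xi_j)=\rho\theta_i\theta_j(1+\varepsilon_0z_iz_j)$ almost surely.*

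*Proof.* We use the four-cycle argument of Chung, Graham and Wilson (1989). Let $\Delta$ be the difference of the two kernels. In a DCBM, the product of the centered edges along a four-cycle has mean zero. Conditioning on the records shows that this mean is $\operatorname{tr}\Delta^4$, the sum of the fourth powers of the eigenvalues of $\Delta$. Hence $\Delta=0$. ∎

The dependence that remains is therefore among the bipartite networks. Define the strengths and signal-to-noise ratios
$$
s_q=\sum_a\delta^{(q)}_a\big(\varepsilon^{(q)}_a\big)^2,\qquad \lambda_q=\frac{ns_q^2}{m_q},\qquad \lambda_0=n\rho\varepsilon_0^2 .
$$
Fix any sequence $\omega_n\to\infty$ with $\omega_n\le\log n$. We assume:

* **(C1)** $Q$ is fixed, $m_1\le\dots\le m_Q$, and $m_1/(n\log^4n)\to\infty$.
* **(C2)** $\rho\to0$, $\varepsilon_0\to0$, and $\lambda_0,\dots,\lambda_Q$ are bounded.
* **(C3)** $|\varepsilon^{(q)}_a|\le1/\omega_n$ and $\omega_n/\sqrt{nm_q}\le\delta_a^{(q)}\le1/\omega_n$.

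The primary network and the one-mode projections may thus have degrees that diverge arbitrarily slowly.

Let $\mathcal P_n$ be the class of all such models with given $\rho$, $\varepsilon_0$ and $(m_q,s_q)_{q\le Q}$. An estimator may use these numbers and the degree parameters $\theta_i$ and $\delta_a^{(q)}$. It knows neither the contrasts $\varepsilon_a^{(q)}$ nor the coupling.

### 3.3. MAJIC: Majorant Aggregation for Jointly Identifying Communities

**Aggregation.** Let $f$ be the least nondecreasing concave function on $[0,\infty)$ with $f(0)=0$ and $f(m_q)\ge s_q$ for all $q$. Put
$$
\Lambda_n=\lambda_0+n\int_0^\infty f'(t)^2\,dt. \tag{1}
$$
Every kink of $f$ is one of the points $(m_q,s_q)$. At each kink, give one such network the weight $w_q=f'(m_q-)-f'(m_q+)$. Give the other networks weight zero. Then $f(t)=\sum_qw_q\min(t,m_q)$, so
$$
\int (f')^2=\sum_{q,q'}w_qw_{q'}\min(m_q,m_{q'})=\sum_qw_qs_q. \tag{2}
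$$
With $w_0=\varepsilon_0\sqrt\rho$, define
$$
M=w_0\tilde A+\sum_{q=1}^Qw_qX^{(q)}X^{(q)\top},\qquad
\tilde A_{ij}=\frac{A_{ij}-\rho\theta_i\theta_j}{\sqrt{\rho\theta_i\theta_j}},\qquad
X^{(q)}_{ia}=\frac{B^{(q)}_{ia}-\theta_i\delta^{(q)}_a}{\sqrt{\theta_i\delta_a^{(q)}}}. \tag{3}
$$
As in Florescu and Perkins (2016), the diagonal is never used.

**Messages.** For a vector $v$ indexed by a set of nodes that excludes $i$, let
$$
h_i(v)=\sum_jM_{ij}v_j+\Big(\frac{\Lambda_n\|v\|^2}{n}-\sum_jM_{ij}^2v_j^2\Big)_+^{1/2}Z_i, \tag{4}
$$
where $Z_i$ is a fresh standard normal. The added noise raises the unknown variance to its worst-case value.

**Candidate classifiers.** Given a training set $V$, put $T=\lceil C_1\log n\rceil$ and $L=C_2T$. Split $V$ into $L$ equal folds, dropping fewer than $L$ nodes. For a set $S$ of folds, let $V(S)$ be the union of the other folds.

Define matrices $P^S$ on $V(S)$ as follows. If $|S|=T$, then $P^S=\operatorname{diag}(\theta_i)$. If $|S|<T$ and $i$ lies in fold $k\notin S$, then
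$$
P^S_{i\cdot}=\theta_i\sum_{j\in V(S\cup k)}M_{ij}P^{S\cup k}_{j\cdot}, \tag{5}
$$
with zeros in the columns of fold $k$. The matrix $P^S$ is symmetric, since it sums the weights $\theta_{i_0}M_{i_0i_1}\theta_{i_1}\cdots$ over paths through distinct folds.

Each of the $\lceil\log n\rceil$ unit eigenvectors $u$ of $P^\emptyset$ with largest absolute eigenvalues gives a candidate
$$
F(i)=\operatorname{clip}_{[-1,1]}\Big(C_3^{-1}\sqrt n\,\theta_i\sum_jM_{ij}u_j\Big),\qquad i\notin V. \tag{6}
$$

**Validation.** For two reserved sets $H_1,H_2$ of $\lceil n^{3/4}\rceil$ nodes each, let
$$
\mathcal T(F,F')=\frac{n}{\Lambda_n|H_1||H_2|}\sum_{i\in H_1}\sum_{j\in H_2}F(i)M_{ij}F'(j).
$$

> **Algorithm 1. The MAJIC procedure**
>
> **Input:** the networks and constants $C_1,C_2,C_3,c_0,T_1,L_1$.
>
> **Step 1.** Compute $M$. Reserve $H_1$ and $H_2$. Split the remaining set $V_0$ into $L_1$ equal folds, dropping fewer than $L_1$ nodes.
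>
> **Step 2.** For each set $S$ of $T_1+1$ of these folds, compute the candidates (6) from the training set $V_0(S)$. Let $F_S$ maximize $\mathcal T(F,F)$. Call $S$ *active* if $\mathcal T(F_S,F_S)\ge4c_0^2$. Let $S_*$ maximize $\mathcal T(F_S,F_S)$, and put $\chi_S=\operatorname{sgn}\mathcal T(F_S,F_{S_*})$.
>
> **Step 3.** For $|S|=T_1$ and $i$ in fold $k\notin S$, write $S'=S\cup k$. If $S'$ is inactive, set $v_i^S=0$. Otherwise set $v^S_i=c_0\chi_{S'}\zeta_i$, where $\zeta_i$ is a fresh random sign with mean $c_0F_{S'}(i)/\sqrt{\mathcal T(F_{S'},F_{S'})}$.
>
> **Step 4.** For $|S|=T_1-1,\dots,0$ and $i$ in fold $k\notin S$, set $v_i^S=\sqrt{\theta_i}\tanh\big(\sqrt{\theta_i}\,h_i(v^{S\cup k})\big)$. In Steps 3 and 4, round each value toward zero to a multiple of $1/n$.
>
> **Output:** $\hat z_i=\operatorname{sgn}v_i^\emptyset$, with arbitrary labels for zeros and unused nodes.

The path matrix adapts color coding (Alon, Yuster and Zwick, 1995) as used by Hopkins and Steurer (2017). Step 4 is a fold-level version of the self-avoiding cavity iteration of Chen and Tang (2021).

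## 4. Theoretical Guarantees of MAJIC

### 4.1. The Minimax Risk

Let
$$
\Psi(\gamma)=\mathbb E\big[\theta\tanh(\theta\gamma+\sqrt{\theta\gamma}\,Z)\big].
$$
The function $x\mapsto\mathbb E\tanh(x+\sqrt xZ)$ is increasing and strictly concave, with slope one at zero (Deshpande, Abbe and Montanari, 2017). Since $\mathbb E\theta^2=1$, the same holds for $\Psi$.

Let $\gamma(\Lambda)$ be the largest solution of $\gamma=\Lambda\Psi(\gamma)$. It is continuous in $\Lambda$, and positive exactly when $\Lambda>1$. Define
$$
R(\Lambda)=\mathbb E\,\Phi\big(-\sqrt{\theta\gamma(\Lambda)}\big).
$$

**Theorem 1.** *Assume (C1)–(C3) and $\Lambda_n\to\Lambda\in[0,\infty)$. Then*
$$
\lim_{n\to\infty}\ \inf_{\hat z}\ \sup_{\mathcal P_n}\ \mathbb E\,\ell(\hat z,z)=R(\Lambda).
$$
*In particular, the limit is below $1/2$ if and only if $\Lambda>1$. For every $\Lambda>1$ and $\eta>0$, the constants in Algorithm 1 can be chosen so that it runs in polynomial time and $\limsup_n\sup_{\mathcal P_n}\mathbb E\ell\le R(\Lambda)+\eta$.*

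If the primary network is instead a function of the bipartite networks, it adds no information, and Theorem 1 with $\lambda_0=0$ gives the minimax risk. A thresholded coauthorship projection is of this kind.

### 4.2. Contribution of Each Bipartite Network

**Proposition 2.** *Adding a network never decreases $\Lambda_n$. It increases $\Lambda_n$ if and only if its point $(m,s)$ lies strictly above the current majorant. Moreover,*
$$
\max\Big\{\lambda_0+\max_{q\ge1}\lambda_q,\ \ \sum_{q=0}^Q\lambda_q-2\sum_{1\le q<q'}\sqrt{\lambda_q\lambda_{q'}\frac{m_q}{m_{q'}}}\Big\}\ \le\ \Lambda_n\ \le\ \sum_{q=0}^Q\lambda_q .
$$

For example, take two bipartite networks with $\lambda_1=\lambda_2=\lambda$. Formula (1) gives
$$
\Lambda_n=\lambda_0+\frac{2\lambda}{1+\sqrt{m_1/m_2}} .
$$
Suppose $\lambda_0=0$ and $m_2=9m_1$. The communities are then detectable under every coupling once $\lambda>2/3$, whereas a single network needs $\lambda>1$.

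### 4.3. Comparison with Independent Networks

Let $\mathcal P_n^{\rm ind}\subset\mathcal P_n$ consist of the models whose networks are independent given the labels and degree parameters.

**Theorem 2.** *Assume (C1)–(C3) and $\sum_{q=0}^Q\lambda_q\to\bar\Lambda$. The minimax risk over $\mathcal P_n^{\rm ind}$ converges to $R(\bar\Lambda)$. If $m_{q+1}/m_q\to\infty$ for all $q<Q$, the minimax risk over the whole class $\mathcal P_n$ has the same limit.*

The weights matter here. If the sizes have different orders, the unweighted sum of the bipartite Gram matrices in (3) has entrywise signal-to-noise ratio $n(\sum s_q)^2/\sum m_q+o(1)=\lambda_Q+o(1)$. This is the ratio of the widest network alone.

## 5. Conclusion

### 5.1. Significance Statement

Signals from several networks are usually added under an independence assumption that data on the same individuals rarely satisfy. For wide networks on independently sampled nodes, a difference in size can replace that assumption, and sizes are observable. The concave majorant determines which networks to keep, how to weight them, and what error can be guaranteed.

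### 5.2. Limitation and Future Work

We treat two balanced communities with known degree parameters and strengths. Networks with $m_q\lesssim n$, such as the author–institution and author–region networks of Gao et al. (2025), fall outside (C1). Proposition 1 uses that the primary network is exactly a DCBM. Theorem 1 is a minimax statement, so a particular coupling may allow a smaller error. Finally, the degree of the polynomial running time depends on $\Lambda$ and $\eta$, and a practical algorithm with the same guarantee remains to be found.

## Appendix A: Supporting Results

We work along an arbitrary sequence of models in $\mathcal P_n$, with constants that do not depend on the sequence. In this appendix we write $\Lambda$ for $\Lambda_n$.

### A.1. Decomposition

Put $y_i=\sqrt{\theta_i}z_i$ and $\mu^{(q)}_a=\varepsilon_a^{(q)}\sqrt{\delta_a^{(q)}}$. Write
$$
X^{(q)}_i=y_i\mu^{(q)}+e_i^{(q)},\qquad \tilde A_{ij}=w_0y_iy_j+W_{ij}.
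$$
Given $y_i$, the coordinates of $e_i^{(q)}$ are independent and centered, with variance $1+o(1)$ uniformly. They also satisfy
$$
|e^{(q)}_{ia}|\le C\big(\delta_a^{(q)}\big)^{-1/2}=o\big(\sqrt{m_q}/\log n\big),\qquad \mathbb E|e_{ia}^{(q)}|\le C\big(\delta^{(q)}_a\big)^{1/2}. \tag{7}
$$
By Proposition 1, given the records, the $W_{ij}$ are independent and centered with variance $1+o(1)$.

Stack the blocks as $\mu=(\sqrt{w_q}\mu^{(q)})_q$ and $e_i=(\sqrt{w_q}e_i^{(q)})_q$, and let $\Sigma=\mathbb E[e_ie_i^\top]$. By (2), for $i\ne j$,
$$
M_{ij}=\frac\Lambda n y_iy_j+y_ir_j+y_jr_i+g_{ij},\qquad r_j=\langle\mu,e_j\rangle,\qquad g_{ij}=w_0W_{ij}+\langle e_i,e_j\rangle. \tag{8}
$$
Also by (2), $w_q^2m_q\le\Lambda/n$ and $\|\mu\|^2\le\Lambda/n$. Applying Minkowski's inequality across the networks gives
$$
\|\Sigma\|\le\frac C{\sqrt{nm_1}},\qquad n^2\mathbb Er_j^2\le C\sqrt{n/m_1},\qquad n\mathbb Eg_{ij}^2\le C,\qquad n\mathbb Eg_{ij}^4\to0. \tag{9}
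$$
For the last claim, note that $nw_0^4\mathbb EW_{ij}^4\le C\lambda_0\varepsilon_0^2$, and that
$$
nw_q^4\,\mathbb E\langle e_i^{(q)},e_j^{(q)}\rangle^4\le Cnw_q^4\Big(m_q^2+\sum_a(\delta_a^{(q)})^{-2}\Big)\le C(n^{-1}+\omega_n^{-2}).
$$

Appendix A and Section B.1 use only these properties of $W$. They therefore also apply, with $Q=0$ and $\tilde A=Y^t$, to the Gaussian model
$$
Y^t_{ij}=\sqrt{t/n}\,y_iy_j+Z_{ij},\qquad i<j, \tag{10}
$$
for which $w_0=\sqrt{t/n}$ and $\Lambda=t$.

Let $\mathcal F_V$ be generated by the records in $V$, the coins within $V$, and the algorithm's random numbers attached to nodes of $V$. A *rule trained on $V$* is an $\mathcal F_V$-measurable function that assigns a value $F(i)$ to each $i\notin V$ from $\theta_i$, $(M_{ij})_{j\in V}$ and the random numbers of $i$. Given $\mathcal F_V$, the pairs $(\xi_i,F(i))$ with $i\notin V$ are i.i.d. We put $\operatorname{ov}(F)=\mathbb E[y_iF(i)\mid\mathcal F_V]$.

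### A.2. Two Bounds Valid for Every Coupling

**Lemma 1.** *Let $\Sigma_\theta=\mathbb E[\theta_i^2e_ie_i^\top]$ and $K=(e_j^\top\Sigma_\theta e_k)_{j,k\le n}$. Then $\|K\|\le\int(f')^2+o_P(1/n)$.*

*Proof.* Let $E_q$ be the matrix with rows $e_j^{(q)}$. We first show that, uniformly over deterministic $D$ with $\|D\|\le2$,
$$
\|E_qD^\top\|\le\|D\|_F+o_P(\sqrt{m_q}). \tag{11}
$$
Condition on $y$. By Talagrand (1996), a convex 1-Lipschitz function of independent variables bounded by $b$ is sub-Gaussian about its mean at scale $Cb$. With (7), this gives
$$
\max_j\|De_j^{(q)}\|\le\|D\|_F+\text{a term of $L^2$ norm }o(\sqrt{m_q}).
$$

Let $O$ be the off-diagonal part of $E_qD^\top DE_q^\top$. We decouple as in Vershynin (2012). The matrix $O$ is four times the average of its $J\times J^c$ blocks, padded by zeros, over uniformly random subsets $J$. Such a block is $(E_q)_JH$, where $H$ is independent of the rows in $J$, has at most $n$ columns, and satisfies $\|H\|\le4\|E_q\|$.

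The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) bounds the expected norm of a sum of independent centered matrices of dimension at most $n$ by $C(\sqrt{v\log n}+b\log n)$. Here $v$ is the matrix variance and $b$ bounds the norms of the summands. Summing over the entries of $(E_q)_J$, we have $v\le2n\|H\|^2$ and $b=o(\sqrt{m_q}/\log n)\|H\|$. Hence
$$
\mathbb E\|O\|\le o(\sqrt{m_q})\,\mathbb E\|E_q\|.
$$
Taking $D=I$ shows that $\mathbb E\|E_q\|^2\le Cm_q+o(\sqrt{m_q})\mathbb E\|E_q\|$. So $\mathbb E\|E_q\|=O(\sqrt{m_q})$, and $\mathbb E\|O\|=o(m_q)$ for every $D$. This proves (11).

Let $C_{qq'}=\mathbb E[\theta^2e^{(q)}e^{(q')\top}]$. By Cauchy–Schwarz, $\|C_{qq'}\|\le1+o(1)$. For $q\le q'$, it follows that $\|C_{qq'}\|_F\le(1+o(1))\sqrt{m_q}$. By (11),
$$
\|E_qC_{qq'}E_{q'}^\top\|\le\|E_q\|\,\|E_{q'}C_{qq'}^\top\|\le m_q+o_P(\sqrt{m_qm_{q'}}).
$$
Now use $K=\sum_{q,q'}w_qw_{q'}E_qC_{qq'}E_{q'}^\top$, identity (2), and $w_q^2m_q\le\Lambda/n$. ∎

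**Lemma 2.** *Let $\varphi\in[0,1]$ be jointly distributed with a record whose noise is $e$. Let $e'$ be the noise of an independent record. Uniformly over the joint law,*
$$
e'^\top\mathbb E[\varphi ee^\top]e'\le(\mathbb E\varphi)\int(f')^2+o_P(1/n).
$$

*Proof.* Put $\nu=\mathbb E\varphi$ and $D_{qq'}=\mathbb E[\varphi e^{(q)}e^{(q')\top}]$.

Within network $q$, the products $e_ae_b$ with $a<b$ are orthogonal in $L^2$ and have bounded norms. The variables $e_a^2-\mathbb E[e_a^2\mid y]$ are also orthogonal, with squared norms $o(m_q)$ by (7). Bessel's inequality, applied to $\varphi$ for each family, gives $\|D_{qq}-\nu I\|_F^2=o(m_q)$. Applying $(\sqrt a-\sqrt b)^2\le|a-b|$ to the eigenvalues, we get
$$
\|D_{qq}^{1/2}-\sqrt\nu I\|_F=o(\sqrt{m_q}).
$$

The block matrix $(D_{qq'})$ is positive semidefinite. So $D_{qq'}=D_{qq}^{1/2}\Gamma D_{q'q'}^{1/2}$ for some $\Gamma$ with $\|\Gamma\|\le1$. For $q\le q'$ we have $\|\Gamma\|_F\le\sqrt{m_q}$, and therefore
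$$
\|D_{qq'}\|_F\le\nu\sqrt{m_q}+o(\sqrt{m_{q'}}).
$$
By (11),
$$
e'^{(q)\top}D_{qq'}e'^{(q')}\le\|e'^{(q)}\|\,\|D_{qq'}e'^{(q')}\|\le\nu m_q+o_P(\sqrt{m_qm_{q'}}).
$$
Sum with the weights $w_qw_{q'}$ and use (2). ∎

### A.3. The Messages Are Gaussian

**Lemma 3.** *Let $v$ be indexed by a bounded number of disjoint folds contained in $V$. Suppose its entries are bounded multiples of $1/n$, and that on each fold $I$ they are given by a rule trained on $V\setminus I$. Put $b=\langle y,v\rangle/n$ and $\nu=\|v\|^2/n$. Then, for $i\notin V$ and bounded continuous $\phi$,*
$$
\mathbb E\big[\phi(y_i,h_i(v))\mid\mathcal F_V\big]-\mathbb E_{y_i,Z}\,\phi\big(y_i,\Lambda by_i+\sqrt{\Lambda\nu}\,Z\big)=o_P(1).
$$

*Proof.* Write $g_j=g_{ij}$, $G=\sum_jg_jv_j$ and $\tau=\sum_jg_j^2v_j^2$. By (8) and (9),
$$
\sum_jM_{ij}v_j=\Lambda by_i+G+o_P(1),\qquad \sum_jM_{ij}^2v_j^2=\tau+o_P(1),\qquad\max_j|g_j|=o_P(1). \tag{12}
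$$

*Step 1: the variance.* Fix a fold $I$, and condition on $\mathcal F_{V\setminus I}$ and $\xi_i$. The terms $g_j^2v_j^2$ with $j\in I$ are then i.i.d. Since $n\mathbb Eg_j^4\to0$, their sum is within $o_P(1)$ of its conditional mean.

Let $\nu_I=\mathbb E[v_j^2\mid\mathcal F_{V\setminus I}]$. The value $v_j$ does not use the coin $U_{ij}$, so the conditional mean is
$$
|I|\Big\{(1+o(1))w_0^2\nu_I+e_i^\top\mathbb E[v_j^2e_je_j^\top\mid\mathcal F_{V\setminus I}]\,e_i\Big\}.
$$
By Lemma 2 this is at most $\Lambda|I|\nu_I/n+o_P(1)$. Also $|I|\nu_I=\sum_{j\in I}v_j^2+o_P(n)$. Summing over the folds gives
$$
\tau\le\Lambda\nu+o_P(1). \tag{13}
$$

*Step 2: a product with mean close to one.* We use the product of McLeish (1974). Since $v$ depends on all the training records, we must control the product uniformly in $v$.

Fix real $t,t'$ and a constant $K_0$ that always exceeds $\Lambda\nu+1$. Number the nodes indexing $v$ as $1,\dots,n'$. For now let $v$ be a deterministic vector of bounded multiples of $1/n$, and define
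$$
\iota_j=\mathbb I\Big\{\sum_{k<j}g_k^2v_k^2\le K_0\Big\},\qquad \Pi_j=\prod_{k\le j}(1+\mathrm it\,g_kv_k\iota_k),\qquad N_j=\mathbb E\big[e^{\mathrm it'y_i}\Pi_j\mid\xi_1,\dots,\xi_j\big].
$$
Then $|\iota_j\Pi_{j-1}|\le e^{t^2K_0/2}$. The variable $W_{ij}$ is centered given the records and the other coins, so
$$
N_j-N_{j-1}=\mathrm it\,v_j\sum_qw_q\sum_ae^{(q)}_{ja}\alpha^{(q)}_{ja},\qquad
\alpha_{ja}^{(q)}=\mathbb E\big[e^{(q)}_{ia}e^{\mathrm it'y_i}\iota_j\Pi_{j-1}\mid\xi_1,\dots,\xi_{j-1}\big].
$$
Bessel's inequality gives $\sum_a|\alpha^{(q)}_{ja}|^2\le C$, and (7) gives $|\alpha_{ja}^{(q)}|\le C(\delta_a^{(q)})^{1/2}$.

Fix $q$, and condition on $\xi_1,\dots,\xi_{j-1}$ and $y_j$. The real part of the $q$th term of the increment is a sum of independent centered variables. Each is bounded by $Cw_q$, and their total variance is at most $Cw_q^2$. Its moment generating function at $x$ is therefore at most $\exp(Cx^2w_q^2)$ when $|x|w_q\le1$. The same holds for the imaginary part.

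Take $x=\pm n\log^2n$. By (C1), $|x|w_q\to0$ and $nx^2w_q^2=o(|x|)$. Multiply these bounds over $j$, apply Markov's inequality, and take a union bound over $q$. For each fixed $\eta>0$ and large $n$, this gives
$$
\mathbb P(|N_{n'}-N_0|>\eta)\le\exp(-c_\eta n\log^2n).
$$

There are only $\exp(O(n\log n))$ possible vectors $v$. So $N_{n'}-N_0=o_P(1)$ uniformly over them. The actual $v$ is $\mathcal F_V$-measurable, and $\mathcal F_V$ is independent of the record and the coins of node $i$. Thus, for the actual $v$,
$$
\mathbb E\big[e^{\mathrm it'y_i}\Pi_{n'}\mid\mathcal F_V\big]=\mathbb Ee^{\mathrm it'y_i}+o_P(1). \tag{14}
$$

*Step 3: conclusion.* By (13), all $\iota_j$ equal one with probability tending to one. Using $\log(1+\mathrm ix)=\mathrm ix+x^2/2+O(|x|^3)$ and (12),
$$
\Pi_{n'}=\exp(\mathrm itG+t^2\tau/2)+o_P(1).
$$
Moreover $\mathbb E|\Pi_{n'}|^2\le C(1+\mathbb E\max_jg_j^2)\le C$, so $\Pi_{n'}$ is uniformly integrable.

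By (12) and (13), the variance added in (4) is $\Lambda\nu-\tau+o_P(1)$. Integrating out $Z_i$ and applying (14), we obtain
$$
\mathbb E\big[e^{\mathrm it'y_i+\mathrm it(h_i(v)-\Lambda by_i)}\mid\mathcal F_V\big]
=e^{-t^2\Lambda\nu/2}\,\mathbb E\big[e^{\mathrm it'y_i}\Pi_{n'}\mid\mathcal F_V\big]+o_P(1)
=e^{-t^2\Lambda\nu/2}\,\mathbb Ee^{\mathrm it'y_i}+o_P(1).
$$
Every subsequence has a further subsequence along which, almost surely, the error vanishes for almost every $(t,t')$. Since $(b,\nu)$ is bounded, Lévy's continuity theorem finishes the proof. ∎

### A.4. The Warm Start

**Lemma 4.** *Fix $\eta>0$ and $\kappa_0$ with $\kappa_0\lim\Lambda_n>1$. There are constants $C_1,C_2,C_3,c_0$ with the following property. For any deterministic training set with $|V|\ge\kappa_0n$, with probability at least $1-\eta-o(1)$, some candidate (6) has $|\operatorname{ov}(F)|\ge3c_0$.*

*Proof.* Let $N$ be the fold size, and put $\sigma_s=\Lambda N(L-s)/n$. Choose the integer $C_2$ so that $\sigma_s\ge\sigma$ for all $s\le T$ and a constant $\sigma>1$. By (C1), we can choose $\Delta_n$ with
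$$
(n/m_1)^{1/4}+n^{-1/4}\ll\Delta_n\ll1/\log n .
$$

Let $\mathcal G_S\in\mathcal F_{V(S)}$ be the event that

* $\sum_{j\in V(S)}r_j^2\le\Delta_n^2/n$, and
* the submatrix of $K$ on $V(S)$ has norm at most $\int(f')^2+\Delta_n'/n$.

By (9) and Lemma 1, $\mathbb P(\mathcal G_\emptyset)\to1$ if $\Delta_n'\to0$ slowly enough. Also $\mathcal G_S\subset\mathcal G_{S\cup k}$.

On $\mathcal G_S$, decomposition (8) gives the following bounds for $i\notin V(S)$ and every $\mathcal F_{V(S)}$-measurable $x\in\mathbb R^{V(S)}$:
$$
\mathbb E\Big[\Big(\theta_i\sum_jM_{ij}x_j\Big)^2\,\Big|\,\mathcal F_{V(S)}\Big]^{1/2}\le\sqrt{\frac{\Lambda+o(1)}n}\,\|x\|+\frac Cn|\langle y,x\rangle|, \tag{15}
$$
$$
\Big|\mathbb E\Big[y_i\theta_i\sum_jM_{ij}x_j\,\Big|\,\mathcal F_{V(S)}\Big]-\frac\Lambda n\langle y,x\rangle\Big|=\Big|\sum_jr_jx_j\Big|\le\frac{\Delta_n\|x\|}{\sqrt n}. \tag{16}
$$
For (15), the $g$ terms have second moment $(1+o(1))w_0^2\|x\|^2+x^\top Kx$, and the other terms are handled by Minkowski's inequality. For (16), we used $\mathbb E\theta_iy_i^2=1$.

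Put $x^S=P^Sy$ and $a^S=\langle y,x^S\rangle$. Define $\bar a_T=N(L-T)$ and $\bar a_s=\sigma_s\bar a_{s+1}$. Write $[X]_S=(\mathbb EX^2\mathbb I_{\mathcal G_S})^{1/2}$. With maxima over $|S|=s$, set
$$
u_s=\max\frac{\sqrt n\,[\|x^S\|]_S}{\bar a_s},\qquad p_s=\max\frac{n\,[\|P^S\|_F]_S}{\bar a_s},\qquad d_s=\max\frac{[a^S-\bar a_s]_S}{\bar a_s}.
$$
Initially $u_T\le C$, $p_T\le C\sqrt n$ and $d_T\le Cn^{-1/2}$. Fix $\varkappa\in(\sigma^{-1/2},1)$. We claim that, for large $n$,
$$
u_s\le\varkappa u_{s+1}+C(1+d_{s+1}),\qquad p_s\le\varkappa p_{s+1}+Cu_{s+1},\qquad d_s\le d_{s+1}+C\Delta_nu_{s+1}. \tag{17}
$$

The first inequality follows from (5) by applying (15) with $x=x^{S\cup k}$ to each of the $N(L-s)$ coordinates of $x^S$.

The second follows in the same way, with $x$ running over the columns of $P^{S\cup k}$. By symmetry, the inner products of these columns with $y$ form the vector $x^{S\cup k}$.

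For the third, consider the contribution of fold $k$ to $a^S$. Given $\mathcal F_{V(S\cup k)}$, it is a sum of $N$ independent terms. On $\mathcal G_{S\cup k}$, (16) puts its mean within $N\Delta_n\|x^{S\cup k}\|/\sqrt n$ of $(\Lambda N/n)a^{S\cup k}$, and (15) bounds its variance by $CN\|x^{S\cup k}\|^2/n$. Sum over $k$ by Minkowski's inequality, and use $\sqrt L\le\Delta_n\sqrt n$.

Since $T\Delta_n\to0$, downward induction in (17) gives $u_s\le C$ and $d_s=o(1)$ for all $s$. It then gives $p_0\le C\varkappa^T\sqrt n+C$, which is bounded if $C_1$ is large. So with probability at least $1-\eta-o(1)$, the event $\mathcal G_\emptyset$ holds and
$$
y^\top P^\emptyset y\ge\bar a_0/2,\qquad \|P^\emptyset\|_F\le C_\eta\bar a_0/n.
$$

The eigenvalues beyond the first $\lceil\log n\rceil$ are at most $\|P^\emptyset\|_F/\sqrt{\log n}$ in absolute value. They contribute $o(\bar a_0)$ to $y^\top P^\emptyset y$. The leading ones contribute at most $\|P^\emptyset\|_F\|y\|\max_u|\langle u,y\rangle|$. Hence some leading eigenvector has $|\langle u,y\rangle|\ge c_\eta\sqrt n$.

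For this $u$, let $G=\sqrt n\,\theta_i\sum_jM_{ij}u_j$. By (15) and (16),
$$
\mathbb E[G^2\mid\mathcal F_V]\le C,\qquad |\mathbb E[y_iG\mid\mathcal F_V]|\ge c_\eta-o(1).
$$
Finally, $|G-C_3F(i)|\le G^2/C_3$. Taking $C_3$ large and then $c_0$ small proves the lemma. ∎

**Lemma 5.** *Simultaneously for all pairs of candidates in Algorithm 1,*
$$
\mathcal T(F,F')=\operatorname{ov}(F)\operatorname{ov}(F')+o_P(1).
$$

*Proof.* Condition on $\mathcal F_{V_0}$, put $N=|H_1|$, and insert (8) into $\mathcal T$. There are four kinds of terms.

* The $y_iy_j$ term is a product of two sample means. It estimates $\operatorname{ov}(F)\operatorname{ov}(F')$ with mean squared error $O(1/N)$.
* The $r$ terms are at most $C(n/N)\sum_{j\in H_1\cup H_2}|r_j|$ for all rules at once. This is $o_P(1)$ by (9).
* The $W$ term has second moment $O(n/N^2)$.
* The last term is $(n/\Lambda)\langle\bar e_1,\bar e_2\rangle$, where $\bar e_1=N^{-1}\sum_{i\in H_1}F(i)e_i$ and $\bar e_2$ is defined likewise.

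The vectors $\bar e_1$ and $\bar e_2$ are independent. Their means have squared norm at most $\|\Sigma\|$, and their covariances are at most $\Sigma/N$. So the last term has second moment at most
$$
Cn^2\big(\|\Sigma\|^2+\operatorname{tr}\Sigma^2/N^2\big)=O(n/m_1+n/N^2).
$$
All these second moments are $o(\log^{-2}n)$, and there are $O(\log^2n)$ pairs. A union bound completes the proof. ∎

## Appendix B: Proofs of the Main Results

Write $\beta(t)=\Psi(\gamma(t))$, so that $\gamma(t)=t\beta(t)$, and put $\bar\theta=\mathbb E\theta$. From now on $\Lambda=\lim\Lambda_n$.

### B.1. The Upper Bound in Theorem 1

The case $\Lambda\le1$ is trivial, because $\ell\le1/2$. For $\Lambda>1$ we prove more.

**Proposition 3.** *Let $\Lambda>1$ and $\eta>0$. The constants can be chosen so that $\limsup\mathbb E\ell(\hat z,z)\le R(\Lambda)+\eta$ and the vector $v=v^\emptyset$, extended by zeros, satisfies*
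$$
\limsup_n\mathbb E\bigg[\Big|\frac{|\langle y,v\rangle|}n-\beta(\Lambda)\Big|+\Big|\frac{\|v\|^2}n-\beta(\Lambda)\Big|+\Big|\frac1n\sum_i\frac{|v_i|}{\sqrt{\theta_i}}-1+2R(\Lambda)\Big|\bigg]\le\eta .
$$

*Proof.* *Choice of constants.* Let $\eta'>0$, and choose the constants in the following order.

1. Choose $\kappa_0<1$ with $\kappa_0\Lambda>1$ and $\gamma(\kappa_0\Lambda)\ge\gamma(\Lambda)-\eta'$.
2. Take $C_1,C_2,C_3,c_0$ from Lemma 4, applied with $\kappa_0$ and $\eta'$.
3. By concavity, the iterates of $\kappa_0\Lambda\Psi$ from $\kappa_0\Lambda c_0^2$ converge to $\gamma(\kappa_0\Lambda)$, and those of $\Lambda\Psi$ from $\Lambda c_0^2$ converge to $\gamma(\Lambda)$. Choose $T_1$ so that both are within $\eta'$ of their limits after $T_1-1$ steps.
4. Choose $L_1$ with $(T_1+1)/L_1<1-\kappa_0$.

There are $2^{O(\log n)}$ sets in (5), so the running time is polynomial.

*Signs.* Consider two oracle runs of the algorithm. The first uses $\operatorname{sgn}\operatorname{ov}(F_S)$ in place of $\chi_S$, and the second uses its negative. By Lemma 5, the actual run equals one of the two with probability tending to one. The two analyses differ only in the sign of $\langle y,v\rangle$, so we treat the first. Passing to the actual run at most doubles the expected deviations.

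In an oracle run, $v^S$ is given on fold $k$ by a rule trained on $V_0(S\cup k)\cup H_1\cup H_2$. Thus Lemma 3 applies at every step.

*State evolution.* Define
$$
\beta^S=\frac{c_0^2}{L_1}\#\{k\notin S:S\cup k\text{ is active}\}\quad(|S|=T_1),\qquad
\beta^S=\frac1{L_1}\sum_{k\notin S}\Psi(\Lambda\beta^{S\cup k})\quad(|S|<T_1).
$$
We claim that $\langle y,v^S\rangle/n$ and $\|v^S\|^2/n$ both equal $\beta^S+o_P(1)$.

For $|S|=T_1$, this follows from Lemma 5 and the conditional law of large numbers in each fold. For smaller $S$, it follows by induction from Lemma 3 and the same law of large numbers. Here we use the identity $\mathbb E\tanh(x+\sqrt xZ)=\mathbb E\tanh^2(x+\sqrt xZ)$. It holds because $\tanh(xz+\sqrt xZ)$ is the posterior mean of a uniform sign $z$ given $xz+\sqrt xZ$.

*Inactive sets.* Let $\bar\beta_s$ be the value of $\beta^S$, $|S|=s$, when every set is active. Our choice of constants gives $|\Lambda\bar\beta_1-\gamma(\Lambda)|\le2\eta'$.

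Let $\pi^S$ be the fraction of active sets among the supersets of $S$ of size $T_1+1$. It is the average of $\pi^{S\cup k}$ over $k\notin S$. Concavity gives $\Psi(\pi x)\ge\pi\Psi(x)$ for $\pi\in[0,1]$, so by induction
$$
\pi^S\bar\beta_{|S|}\le\beta^S\le\bar\beta_{|S|}.
$$
Lemmas 4 and 5 give $\mathbb E\pi^S\ge1-\eta'-o(1)$. Hence $\gamma_k=\Lambda\beta^{\{k\}}$ satisfies $\mathbb E|\gamma_k-\gamma(\Lambda)|\le C\eta'+o(1)$ for every fold $k$.

*Conclusion.* By Lemma 3, the empirical law of $(\theta_i,z_iv_i/\sqrt{\theta_i})$ on fold $k$ is asymptotically that of $\big(\theta,\tanh(\theta\gamma_k+\sqrt{\theta\gamma_k}Z)\big)$. When $\gamma_k>0$, the second coordinate has no atom at zero and is negative with probability $\mathbb E\Phi(-\sqrt{\theta\gamma_k})$. By the posterior-mean property, its mean absolute value is one minus twice that probability. Taking $\eta'$ small proves all the claims. ∎

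### B.2. The Lower Bound in Theorem 1

*Step 1: nested networks.* Put $\delta=1/\omega_n$ and $\kappa_a=f(a)-f(a-1)$ for $a\le m_Q$. Then
$$
\sum_a\kappa_a^2=\int(f')^2,\qquad \kappa_a\le\max_q\frac{s_q}{m_q}\le\frac C{\sqrt{nm_1}} .
$$
Take a master BiDCBM with $m_Q$ columns, $\delta_a=\delta$ and $\varepsilon_a=\pm\sqrt{\kappa_a/\delta}$, where the signs are independent and uniform.

Form network $q$ from the first $m_q$ columns. Keep each entry with probability $\sqrt{s_q/f(m_q)}$, where $0/0=0$, and otherwise replace it by an independent Bernoulli$(\theta_i\delta)$ variable. This network has strength $s_q$. So for large $n$ and every choice of signs, the model lies in $\mathcal P_n$.

It therefore suffices to bound the Bayes risk given the data $\mathcal D$ consisting of $A$ and the master network. All informations and posterior means below are also conditional on the degree parameters.

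*Step 2: reduction to a Gaussian model.* Let $J_n(t)=I(z;Y^t)/n$, with $Y^t$ as in (10) and its noise independent of everything else. We show that, for fixed $t\ge0$,
$$
I(z;\mathcal D,Y^t)/n=J_n(\Lambda_n+t)+o(1). \tag{18}
$$
We use Lindeberg replacement, in the spirit of Korada and Montanari (2011).

Let an observation $O$ have likelihood ratio $1+\psi_z$ with respect to a reference law $\mathbb P_0$. Let it be conditionally independent of other data $\mathcal D'$ given $z$. We have $|(1+x)\log(1+x)-x-x^2/2|\le|x|^3$ for $x\ge-1$. Applying this to $\psi_z$ and to its posterior average gives
$$
\Big|I(z;O\mid\mathcal D')-\tfrac12\mathbb E\big[\mathbb E_0\psi_z^2-\mathbb E_0\psi_z\psi_{z'}\big]\Big|\le2\max_z\mathbb E_0|\psi_z|^3, \tag{19}
$$
where $z,z'$ are independent posterior draws given $\mathcal D'$.

Let $O$ be a master column, and write $\kappa=\kappa_a$ and $\varepsilon=|\varepsilon_a|$. Note that $n\kappa\to0$. Take $\mathbb P_0=\bigotimes_i\text{Bernoulli}(\theta_i\delta)$, and put $t_i=\varepsilon(O_i-\theta_i\delta)/(1-\theta_i\delta)$. Averaging $\prod_i(1\pm z_it_i)$ over the sign gives
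$$
\psi_z=\sum_{S\ne\emptyset,\ |S|\text{ even}}\ \prod_{i\in S}z_it_i .
$$
Here $\mathbb E_0t_i=0$, $\mathbb E_0t_i^2=(1+o(1))\kappa\theta_i$ and $|t_i|\le\varepsilon$. Therefore, with $y'_i=\sqrt{\theta_i}z'_i$,
$$
\mathbb E_0\psi_z\psi_{z'}=\kappa^2\sum_{i<j}y_iy_jy_i'y_j'+o(n^2\kappa^2). \tag{20}
$$

In $\mathbb E_0\psi_z^4$, a quadruple of sets contributes only if it covers each element of its union at least twice. Unions of size two contribute $O(n^2\kappa^2\varepsilon^4)$. Unions of size $k\ge3$ contribute at most $(Cn\kappa)^k/k!$. Thus $\mathbb E_0\psi_z^4=o(n^2\kappa^2)$, and Cauchy–Schwarz gives $\mathbb E_0|\psi_z|^3=o(n^2\kappa^2)$.

The Gaussian observation $Y^{n\kappa^2}$, with the standard normal reference law, has
$$
\mathbb E_0\psi_z\psi_{z'}=\exp\Big(\kappa^2\sum_{i<j}y_iy_jy'_iy'_j\Big)-1,\qquad \mathbb E_0|\psi_z|^3=O(n^3\kappa^3).
$$
So it also satisfies (20). By (19), replacing the column by this observation changes the information by $o(n^2\kappa^2)$, uniformly in $a$. The total change over all columns is $o(n)$.

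Next consider an edge $A_{ij}$, with reference law Bernoulli$(\rho\theta_i\theta_j)$, and the observation $w_0y_iy_j+Z$. Both have
$$
\mathbb E_0\psi_z\psi_{z'}=w_0^2y_iy_jy_i'y_j'+o(w_0^2),\qquad \mathbb E_0|\psi_z|^3=o(w_0^2).
$$
Replacing all edges changes the information by $o(n^2w_0^2)=o(n)$.

By sufficiency, the resulting independent Gaussian observations combine into $Y^{\Lambda_n+t}$. This proves (18).

*Step 3: the Gaussian information.* We follow the area argument of Deshpande, Abbe and Montanari (2017). For any data $\mathcal D'$, put
$$
\operatorname{mmse}(\mathcal D')=n^{-2}\,\mathbb E\big\|yy^\top-\mathbb E[yy^\top\mid\mathcal D']\big\|_F^2.
$$
In a Gaussian channel, the derivative of the information in the signal-to-noise ratio is half the minimum mean squared error (Guo, Shamai and Verdú, 2005). Thus $J_n'(t)=\operatorname{mmse}(Y^t)/4$.

Estimate $yy^\top$ by $vv^\top$, with $v$ from Proposition 3 applied to (10), or with $v=0$ if $t\le1$. This gives
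$$
\limsup_nJ_n'(t)\le\big(\bar\theta^2-\beta(t)^2\big)/4. \tag{21}
$$

Let $i(\gamma)=I(z_1;\sqrt{\gamma}\,y_1+Z\mid\theta_1)$, so that $i'(\gamma)=(\bar\theta-\Psi(\gamma))/2$. Define
$$
J(t)=i(t\beta(t))+t\big(\bar\theta-\beta(t)\big)^2/4 .
$$
This expression is stationary in $\beta$ at $\beta(t)$, and $\beta$ is continuous and is smooth away from $t=1$. Hence $J'(t)$ equals the right side of (21). Also $J(0)=0$. Since $\bar\theta-\Psi(\gamma)$ decays exponentially in $\gamma$, we have $J(\infty)=\log2$.

Integrating (21) over $[0,t]$ gives $\limsup J_n(t)\le J(t)$. Integrating it over $[t,t_1]$ gives
$$
\liminf_nJ_n(t)\ge\liminf_nJ_n(t_1)-J(t_1)+J(t).
$$
By Proposition 3 and Fano's inequality applied to each label, $\liminf J_n(t_1)\ge\log2-\mathsf h(R(t_1))$, where $\mathsf h$ is the binary entropy. The unknown global sign costs only $(\log 2)/n$. Letting $t_1\to\infty$ shows that $J_n(t)\to J(t)$ for every $t$.

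*Step 4: from information to misclustering.* The left side of (18) is concave in $t$, with derivative $\operatorname{mmse}(\mathcal D)/4$ at zero. The functions $J_n$ are uniformly Lipschitz. Therefore
$$
\liminf_n\operatorname{mmse}(\mathcal D)\ge\lim_{t\downarrow0}\frac{4\,(J(\Lambda+t)-J(\Lambda))}t=\bar\theta^2-\beta(\Lambda)^2. \tag{22}
$$

Let $v$ be the vector of Proposition 3, computed from the nested networks of Step 1. Take $v=0$ if $\Lambda\le1$. It is a randomized function of $\mathcal D$, and
$$
n^{-2}\mathbb E\|yy^\top-vv^\top\|_F^2\le\bar\theta^2-\beta(\Lambda)^2+C\eta+o(1).
$$
Let $\Gamma=\mathbb E[yy^\top\mid\mathcal D]$. By (22) and Pythagoras' theorem,
$$
n^{-2}\mathbb E\|\Gamma-vv^\top\|_F^2\le C\eta+o(1).
$$

Now let $\hat z$ be any estimator, and put $u_i=\hat z_i/\sqrt{\theta_i}$. Then
$$
\frac{\mathbb E\langle\hat z,z\rangle^2}{n^2}=\frac{\mathbb E\,u^\top\Gamma u}{n^2}\le\mathbb E\Big(\frac1n\sum_i\frac{|v_i|}{\sqrt{\theta_i}}\Big)^2+C\sqrt\eta+o(1)\le\big(1-2R(\Lambda)\big)^2+C\sqrt\eta+o(1).
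$$
Since $\eta$ is arbitrary, Jensen's inequality gives $\liminf\mathbb E\ell(\hat z,z)\ge R(\Lambda)$. This completes the proof of Theorem 1. ∎

### B.3. Proof of Proposition 2

Let $\tilde f$ be the majorant after a network is added. By (2),
$$
\int\tilde f'f'=\sum_qw_q\tilde f(m_q)\ge\sum_qw_qs_q=\int(f')^2.
$$
Hence $\int(\tilde f')^2\ge\int(f')^2+\int(\tilde f'-f')^2$. The first two claims follow, because $\tilde f\ne f$ exactly when the new point lies strictly above $f$.

For $u_1,\dots,u_Q\ge0$, let $g(t)=\sum_qu_q\mathbb I\{t<m_q\}$. Then
$$
2\sum_qu_qs_q-\sum_{q,q'}u_qu_{q'}\min(m_q,m_{q'})\le2\int gf'-\int g^2\le\int(f')^2,
$$
with equality at $u=w$. Taking $u_q=s_q/m_q$, either for one $q$ with the others zero or for all $q$, gives the two lower bounds. Taking $u=w$ and dropping the terms with $q\ne q'$ gives
$$
\int(f')^2\le\sum_q(2w_qs_q-w_q^2m_q)\le\sum_q s_q^2/m_q,
$$
which is the upper bound. ∎

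### B.4. Proof of Theorem 2

Order the networks by decreasing $s_q/m_q$. Under independence, the concatenation of the first $q$ networks is again a BiDCBM, and these $Q$ concatenations satisfy (C1)–(C3). Their majorant has slope $s_q/m_q$ on an interval of length $m_q$, for each $q$. So their value of (1) is $\sum_{q=0}^Q\lambda_q$, and Theorem 1 gives the upper bound $R(\bar\Lambda)$ over $\mathcal P_n^{\rm ind}$.

The master network of Section B.2 for these concatenations splits into conditionally independent blocks with sizes $m_q$ and strengths $s_q$. The lower bound $R(\bar\Lambda)$ therefore holds within $\mathcal P_n^{\rm ind}$.

Finally, if $m_{q+1}/m_q\to\infty$ for all $q<Q$, then $\Lambda_n\to\bar\Lambda$ by Proposition 2, and Theorem 1 gives the limit over $\mathcal P_n$. ∎
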